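\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\cT{\mathcal T}

\begin{document}
\title{Rates of Uniform Approximation by ReLU Shallow Networks via Integer Dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao and Zhou established rates at which ReLU networks with one hidden layer of $m$ neurons approximate the H\"older space $W_\infty^r([-1,1]^d)$ in the uniform norm. Their proof and its later refinements discretize an integral over neurons, by random sampling or by discrepancy theory. In this paper we give a short deterministic proof of their theorem, for all $d$ and $r$. It rests on one observation: for a trigonometric polynomial $p$ and an integer $n\geq2$, the function $\sum_{\ell\in1+n\ZZ}\ell^{-2}p(\ell x)$ is exactly a ReLU shallow network on the cube, and it differs from $p$ by at most $\pi^2n^{-2}\|p\|_\infty$. Summing over dyadic blocks yields the rate $O(m^{-\frac{r}{d+1}})$ for $r<2d+2$, by a linear method and with no logarithmic factor.
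\end{abstract}

\noindent{\it Keywords}: shallow neural networks, ReLU, uniform approximation, H\"older space, trigonometric polynomials

\noindent{\it Mathematics Subject Classification (2020)}: 41A25, 41A30, 68T07

\section{Introduction}

How many neurons a single hidden layer needs in order to reach a given accuracy is one of the oldest questions about neural networks. For an activation function $\sigma:\RR\to\RR$, the shallow networks of width $m$ on $\RR^d$ form the set
\begin{equation}\label{defspace}
H_m=\left\{\sum_{\nu=1}^m\beta_\nu\sigma(\alpha_\nu\cdot x-b_\nu):\ \alpha_\nu\in\RR^d,\ \beta_\nu,b_\nu\in\RR\right\}.
\end{equation}
Their union is dense in the continuous functions on the cube $D=[-1,1]^d$ whenever $\sigma$ is continuous and not a polynomial \cite{Leshno}. Rates require an assumption on the target function, such as a finite Fourier moment \cite{Barron} or the following kind of smoothness.

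\begin{definition}
For $d,r\in\NN$ and $\Omega=D$ or $\RR^d$, the H\"older space $W_\infty^r(\Omega)$ consists of the continuous functions $F:\Omega\to\RR$ whose weak derivatives satisfy
$$\|F\|_{W_\infty^r(\Omega)}:=\max_{\|\alpha\|_1\leq r}\|\partial^\alpha F\|_{L_\infty(\Omega)}<\infty.$$
\end{definition}

Smooth sigmoidal activations give the rate $O(m^{-r/d})$ on this space \cite{Mhaskar}. That result does not cover the \textbf{rectified linear unit} (ReLU)
$$\sigma(u)=\max\{0,u\},\qquad u\in\RR,$$
which is our activation from now on. For ReLU, rates in $L_2$ go back to Petrushev \cite{Petrushev}, and uniform rates for Lipschitz functions to Bach \cite{Bach}. Mao and Zhou \cite{MaoZhou} obtained uniform rates for every $r\in\NN$. They bound a weighted sum of the Fourier coefficients of a Jackson polynomial and write this polynomial as an expectation of neurons. Following Klusowski and Barron \cite{KlusowskiBarron}, they then discretize the expectation by stratified sampling, symmetrization and an entropy integral.

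Two later proofs give the sharper rate $O(m^{-r/d})$. Yang and Zhou \cite{YangZhou} reach it for $r<(d+3)/2$ through spherical harmonics. Mao, Siegel and Xu \cite{MaoSiegelXu} reach it for $r\leq(d+3)/2$ through the Radon transform, and theirs is the shortest route to the theorem of \cite{MaoZhou} that we know of. Both arguments produce an integral over neurons, and both pass to a finite network by quoting a theorem of Siegel \cite{Siegel} that rests on geometric discrepancy theory. The recent $L_p$ estimates of He and Tian \cite{HeTian}, for $1<p<\infty$, likewise discretize an integral, by interpolation and sampling.

The aim of this paper is to prove the theorem of Mao and Zhou \textbf{without any integral over neurons to discretize}. We take a trigonometric polynomial $p$ and replace each exponential $e^{ik\cdot x}$ in it by $\varphi_n(k\cdot x)$, where $\varphi_n$ runs around a regular $n$-gon instead of the circle. The result is a ReLU network. Estimating the error one frequency at a time would bring in the sum of the absolute values of the Fourier coefficients, which is too large. But when the same polygon is used for every frequency, the errors add up to a combination of the dilates $p(\ell x)$, and all of these have the same uniform norm as $p$. What remains is Jackson's theorem and two geometric series.

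The ingredients of the construction have a history. Mhaskar and Micchelli \cite{MhaskarMicchelli} built networks by replacing the exponentials in a trigonometric polynomial with weighted averages of equally spaced translates of a periodic function; formula (\ref{average}) below is an average of their type. The function $\varphi_n$ is a multiple of Schoenberg's exponential spline of degree one \cite{Schoenberg}. Siegel and Xu \cite{SiegelXu} used multiscale spline approximation of exponentials to get high-order $L_2$ rates on spectral Barron spaces, and the number $d+1$ plays the same role there as here. Up to scaling, the real and imaginary parts of $\varphi_4$ generate the Riesz bases of \cite{Daubechies,SchneiderVybiral}, and Schneider, Ullrich and Vyb\'\i ral \cite{SUV} exploit their expansions in integer dilates to compare Sobolev and Barron norms with coefficient norms. What we add is the use of the dilates to control the uniform error with no loss in the degree of $p$ (Lemma \ref{key}), and the resulting proof.

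\section{Main Results}

The statement to be proved is the following.

\begin{theorem}[Mao and Zhou {\cite[Theorem 1]{MaoZhou}}]\label{MZ}
For $d,r\in\NN$ there is a constant $C(d,r)$ such that every $F\in W_\infty^r(D)$ and every integer $m\geq2$ satisfy
\begin{equation}\label{MZbound}
\inf_{f_m\in H_m}\|F-f_m\|_{L_\infty(D)}\leq C(d,r)\|F\|_{W_\infty^r(D)}
\begin{cases}
(\log m)^{\frac12+d}\,m^{-\frac rd\frac{d+2}{d+4}},& r<\frac d2+2,\\
(\log m)^{\frac32+d}\,m^{-\frac rd\frac{d+2}{d+4}},& r=\frac d2+2,\\
(\log m)^{\frac12}\,m^{-\frac12-\frac1d},& r>\frac d2+2.
\end{cases}
\end{equation}
\end{theorem}

The condition $m\geq2$ is implicit in \cite{MaoZhou}, as the right side vanishes at $m=1$. We shall obtain (\ref{MZbound}) with all three logarithmic factors deleted. For $d=1$ this is a matter of piecewise linear interpolation. For $d\geq2$ it is contained in the next theorem.

\begin{theorem}\label{main}
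Let $d,r\in\NN$, and let $s$ be a real number with $0<s\leq r$ and $s<2d+2$. There is a constant $C(d,r,s)$ such that every $F\in W_\infty^r(D)$ and every $m\in\NN$ satisfy
\begin{equation}\label{mainbound}
\inf_{f_m\in H_m}\|F-f_m\|_{L_\infty(D)}\leq C(d,r,s)\|F\|_{W_\infty^r(D)}\,m^{-\frac{s}{d+1}}.
\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{proofs}. Beyond calculus and basic Fourier analysis, the only result we quote is the classical extension theorem, which is also the first step in \cite{MaoZhou}: there is a bounded linear operator $E:W_\infty^r(D)\to W_\infty^r(\RR^d)$ with $EF=F$ on $D$ \cite[Chapter VI, Theorem 5]{Stein}.

\section{Error Decomposition and Preliminaries}

This section records two standard facts. We write $\|\cdot\|_\infty$ for the supremum norm on $\RR^d$, and $\cT_N$ for the space of real-valued trigonometric polynomials
$$p(x)=\sum_{k\in\ZZ^d,\ \|k\|_\infty\leq N}c_ke^{ik\cdot x}.$$
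The first fact is Jackson's theorem in dyadic form. We include the usual proof.

\begin{lemma}\label{blocks}
Every $F\in W_\infty^r(D)$ can be written on $D$ as $F=\sum_{j=0}^\infty p_j$, where
$$p_j\in\cT_{2^j},\qquad \|p_j\|_\infty\leq C_1(d,r)\|F\|_{W_\infty^r(D)}\,2^{-jr}.$$
\end{lemma}

\begin{proof}
Multiply $EF$ by a fixed smooth function that equals $1$ on $D$ and has compact support in $(-\pi,\pi)^d$, and extend the product $2\pi$-periodically. The resulting function $f$ equals $F$ on $D$, and $\|f\|_{W_\infty^r(\RR^d)}\leq C_2(d,r)\|F\|_{W_\infty^r(D)}$.

Fix a smooth, real, even function $\psi$ on $\RR^d$ that is supported in $[-1,1]^d$ and equals $1$ near $0$. Let $K$ be the real Schwartz function with $\int K(y)e^{-i\xi\cdot y}dy=\psi(\xi)$. Then $\int K=1$ and $\int y^\alpha K(y)dy=0$ for $\alpha\neq0$. The periodic function
$$P_j(x)=\int_{\RR^d}f(x-2^{-j}y)K(y)\,dy$$
has Fourier coefficients $\psi(2^{-j}k)\hat f(k)$, so $P_j\in\cT_{2^j}$. Expand $f(x-2^{-j}y)$ about $x$ to order $r-1$. The Taylor polynomial integrates against $K$ to $f(x)$, and the remainder gives
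$$\|P_j-f\|_\infty\leq2^{-jr}\|f\|_{W_\infty^r(\RR^d)}\int_{\RR^d}\|y\|_1^r\,|K(y)|\,dy.$$
Now take $p_0=P_0$ and $p_j=P_j-P_{j-1}$ for $j\geq1$.
\end{proof}

The second fact is that piecewise linear functions are networks. Let $u_0<\dots<u_q$, and let $g:[u_0,u_q]\to\RR$ be affine with slope $\lambda_\nu$ on each $[u_{\nu-1},u_\nu]$. With $\lambda_0=0$,
\begin{equation}\label{spline}
g(u)=g(u_0)\sigma(1)+\sum_{\nu=1}^q(\lambda_\nu-\lambda_{\nu-1})\sigma(u-u_{\nu-1}),\qquad u\in[u_0,u_q].
\end{equation}
So if $k\cdot x\in[u_0,u_q]$ for all $x\in D$, then $g(k\cdot x)$ belongs to $H_{q+1}$. Here and below, membership in $H_m$ refers to restrictions to $D$. Note also that $H_m\subset H_{m+1}$ and $H_m+H_{m'}\subset H_{m+m'}$.

\section{Proof of the Main Results by Integer Dilations}\label{proofs}

The following lemma turns a trigonometric polynomial into a network. Its error bound depends on neither the degree nor the dimension.

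\begin{lemma}\label{key}
Let $N\geq1$ and $n\geq2$ be integers. For $p\in\cT_N$ define
\begin{equation}\label{defS}
S_np(x)=\sum_{\ell\in1+n\ZZ}\frac{p(\ell x)}{\ell^2},\qquad x\in\RR^d.
\end{equation}
Then $\|S_np-p\|_\infty\leq\pi^2n^{-2}\|p\|_\infty$, and $S_np\in H_M$ with $M=3^{d+1}d\,nN^{d+1}$.
\end{lemma}

\begin{proof}
The term $\ell=1$ in (\ref{defS}) is $p(x)$. The other terms have $\ell=1+nq$ with $q\neq0$, so that $|\ell|\geq n(|q|-\frac12)$. Hence
$$\|S_np-p\|_\infty\leq\frac{2\|p\|_\infty}{n^2}\sum_{q=1}^\infty\frac1{(q-\frac12)^2}=\frac{\pi^2}{n^2}\|p\|_\infty.$$

For the second claim, insert $p(x)=\sum_kc_ke^{ik\cdot x}$ into (\ref{defS}) and sum over $\ell$ first:
\begin{equation}\label{ridge}
S_np(x)=\sum_{\|k\|_\infty\leq N}c_k\,\varphi_n(k\cdot x),\qquad\text{where}\quad\varphi_n(t)=\sum_{\ell\in1+n\ZZ}\frac{e^{i\ell t}}{\ell^2}.
\end{equation}
We show that $\varphi_n$ is affine between consecutive points $t_\nu=2\pi\nu/n$, $\nu\in\ZZ$. Recall the Fourier series $B(t)=\sum_{\ell\neq0}\ell^{-2}e^{i\ell t}$, whose sum on $[0,2\pi]$ is $\frac12t^2-\pi t+\frac13\pi^2$. The mean $\frac1n\sum_{\nu=0}^{n-1}e^{i(1-\ell)t_\nu}$ equals $1$ for $\ell\in1+n\ZZ$ and $0$ for all other integers $\ell$, so
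\begin{equation}\label{average}
\varphi_n(t)=\frac1n\sum_{\nu=0}^{n-1}e^{it_\nu}B(t-t_\nu).
\end{equation}
On any interval $[t_\mu,t_{\mu+1}]$, each $B(t-t_\nu)$ is $\frac12t^2$ plus an affine function. The quadratic terms cancel in (\ref{average}) because $\sum_{\nu=0}^{n-1}e^{it_\nu}=0$, so $\varphi_n$ is affine there.

Since $S_np$ is real, we may replace each of the $(2N+1)^d$ terms $c_k\varphi_n(k\cdot x)$ in (\ref{ridge}) by its real part. For $x\in D$, the number $k\cdot x$ lies in $[-2\pi dN,2\pi dN]$, which the points $t_\nu$ divide into $2dnN$ intervals. By (\ref{spline}), each real part belongs to $H_{2dnN+1}$. The total width is $(2N+1)^d(2dnN+1)\leq M$.
\end{proof}

We apply this lemma to each dyadic block. The blocks of low degree are large but cheap, so they receive the larger values of $n$.

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\|F\|_{W_\infty^r(D)}=1$. Since $s\leq r$, the blocks of Lemma \ref{blocks} satisfy $\|p_j\|_\infty\leq C_12^{-js}$. Since $s<2d+2$, we can fix a number $a=a(d,s)$ with
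$$s/2<a<d+1.$$
For an integer $L\geq0$ put
$$g_L=\sum_{j=0}^LS_{n_j}p_j,\qquad n_j=\lfloor2^{a(L-j)}\rfloor+1.$$
Then $n_j\geq2$ and $2^{a(L-j)}\leq n_j\leq2\cdot2^{a(L-j)}$. By Lemma \ref{key}, $g_L$ is a network of width at most
\begin{equation}\label{width}
3^{d+1}d\sum_{j=0}^Ln_j2^{j(d+1)}\leq2\cdot3^{d+1}d\;2^{L(d+1)}\sum_{j=0}^L2^{-(d+1-a)(L-j)}\leq C_32^{L(d+1)},
\end{equation}
and its error satisfies
\begin{equation}\label{error}
\begin{split}
\|F-g_L\|_{L_\infty(D)}&\leq\sum_{j=0}^L\frac{\pi^2}{n_j^2}\|p_j\|_\infty+\sum_{j>L}\|p_j\|_\infty\\
&\leq\pi^2C_12^{-Ls}\sum_{j=0}^L2^{-(2a-s)(L-j)}+\frac{C_12^{-Ls}}{2^s-1}\leq C_42^{-Ls}.
\end{split}
\end{equation}
The constants $C_3$ and $C_4$ depend only on $d,r,s$, because $d+1-a>0$ and $2a-s>0$.

If $m\geq C_3$, choose $L\geq0$ with $C_32^{L(d+1)}\leq m<C_32^{(L+1)(d+1)}$. Then $g_L\in H_m$, and its error is at most $2^sC_4(C_3/m)^{s/(d+1)}$. If $m<C_3$, the zero network has error at most $1\leq(C_3/m)^{s/(d+1)}$. In both cases (\ref{mainbound}) holds.
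\end{proof}

\begin{proof}[Proof of Theorem \ref{MZ}]
Put $s=\min\{r,\frac d2+2\}$ and $\gamma=\frac sd\frac{d+2}{d+4}$. In all three cases of (\ref{MZbound}), the power of $m$ is $m^{-\gamma}$ and the logarithmic factor is at least $(\log2)^{\frac32+d}$. It is therefore enough to bound the error by a constant times $\|F\|_{W_\infty^r(D)}m^{-\gamma}$.

If $d\geq2$, then $d(d+4)-(d+1)(d+2)=d-2\geq0$, which means $\frac s{d+1}\geq\gamma$. As $s\leq r$ and $s<2d+2$, Theorem \ref{main} gives the bound.

If $d=1$, then $\gamma=\min\{\frac{3r}5,\frac32\}\leq\min\{r,2\}$. Interpolate $F$ piecewise linearly at the $m$ equally spaced points of $[-1,1]$ with spacing $h=\frac2{m-1}\leq\frac4m$. The interpolant lies in $H_m$ by (\ref{spline}). Its error is at most $h\|F'\|_{L_\infty(D)}$, and at most $h^2\|F''\|_{L_\infty(D)}$ when $r\geq2$. This gives the bound for $d=1$.
\end{proof}

\section{Discussion}

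The networks built above are explicit. Their connection vectors are the frequencies $k\in\ZZ^d$, and, apart from the constant neurons, their biases are the points $2\pi\nu/n_j$. None of these depends on $F$, and the outer weights are linear functionals of $F$. Smoothness enters only through Lemma \ref{blocks}, so the proof applies to any function with such a decomposition, whether or not $r$ is an integer.

For $d\geq3$, the exponent supplied by Theorem \ref{main} is strictly larger than the one in Theorem \ref{MZ}, for every $r$. We do not recover the rate $O(m^{-r/d})$ of \cite{YangZhou,MaoSiegelXu} in the range $r\leq(d+3)/2$. The reason is visible in Lemma \ref{key}: a block of degree $N$ has about $N^d$ frequencies, and we spend at least $N$ neurons on each. On the other hand, the exponents in those papers stop increasing at $\frac{d+3}{2d}$. Theorem \ref{main} gives a larger exponent when $d\geq2$ and $r>\frac d2+2+\frac3{2d}$.

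We close with the case $r>2d+2$, where the same construction is optimal. Take $s=r$ and $d+1<a<r/2$. The geometric sums in (\ref{width}) and (\ref{error}) are now dominated by their terms with $j=0$, so $g_L$ has width $O(2^{aL})$ and error $O(2^{-2aL})$. Hence
$$\inf_{f_m\in H_m}\|F-f_m\|_{L_\infty(D)}\leq C_5(d,r)\|F\|_{W_\infty^r(D)}\,m^{-2},\qquad r>2d+2.$$
The order $m^{-2}$ is the known limit for ReLU shallow networks (see \cite{SiegelXu}). Indeed, any $f_m\in H_m$ is affine on some segment of the $x_1$-axis in $D$ of length $h=\frac2{m+1}$. On that segment its uniform distance from $F(x)=x_1^2$ is at least $h^2/8=\frac12(m+1)^{-2}$.

\end{document}
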